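\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sK}{\mathscr K}
\newcommand{\sN}{\mathscr N}
\newcommand{\sC}{\mathscr C}
\newcommand{\cO}{\mathcal O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bff}{\mathbf f}
\newcommand{\bH}{\mathbf H}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Gal}{\operatorname{Gal}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
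\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{topsep=0pt,itemsep=0pt}

\title{Rational certificates in Archimedean quadratic modules:\\
Galois obstructions and fields of definition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-SOS hierarchy converges when the quadratic module of the constraints is Archimedean. Powers asked whether, for rational constraints, this property descends from $\R$ to $\QQ$, which amounts to asking whether Putinar certificates can always be made rational. We show that it does not. For five quadratic inequalities in the plane, the hierarchy maximizes a coordinate exactly at a finite order, yet no rational certificate, of any order, proves any upper bound. We then determine all the fields over which certificates exist. The subfields $F\subset\R$ over which the module is not Archimedean are described by a finite ``and/or'' combination of conditions of the form ``$\alpha$ and $\beta$ are conjugate over $F$'', with $\alpha\neq\beta$ real algebraic numbers. This combination can be computed from the constraints, and every such combination occurs. In particular, the Archimedean property always descends from a real number field to $\QQ$ if and only if the field has exactly one real embedding.
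\end{abstract}

\section{Introduction}

Putinar's Positivstellensatz \cite{put93} states that a polynomial which is positive on a basic closed semialgebraic set is a weighted sum of squares (SOS), provided the quadratic module of the constraints is Archimedean. It is the reason why the moment-SOS hierarchy \cite{las01} converges. A certificate is normally checked in rational arithmetic, so one wants to know whether the same hypothesis yields rational certificates for rational data. Four lines of work bear on this.

\emph{Rounding and repair.}
A real certificate can be made rational when there is a margin to absorb the rounding error \cite{pp08,ms21}. Henrion, Ibrahim and Magron \cite{him26} obtain the margin from a strict partition of unity, which exists when a ball or a box is among the constraints. They note that the Archimedean property alone does not provide such a partition \cite[Remark~3.3]{him26}. Their example, a box with linear constraints, is an obstacle to the method only: it still has rational certificates.

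\emph{Irrational sums of squares.}
Using Galois conjugate lines, Scheiderer \cite{sch16} constructed rational polynomials which are SOS over $\R$ but not over $\QQ$. Laplagne \cite{lap23} gave strictly positive examples, and examples which are SOS over $\QQ(\sqrt[3]2)$. In the other direction, sums of squares descend from totally real fields \cite{hil09}. These results concern one semidefinite program of fixed size. In the hierarchy one may also weaken the bound and raise the order at will.

\emph{The Archimedean property.}
Jacobi and Prestel \cite{jp01} characterized Archimedean modules over $\R$ by valuations, using the local-global principle of Br\"ocker and Prestel \cite{bro74,pre84}. Over $\R$ the property is decidable, by work of Canto Cabral \cite{can05} in two variables and of Wagner \cite{wag09} in general.

\emph{The question of Powers.}
Powers \cite{pow11} proved that Schm\"udgen's theorem, which uses products of constraints, holds over $\QQ$. She proved the same for Putinar's theorem after adding a ball constraint. Her paper ends with the question whether a module with rational generators which is Archimedean over $\R$ is Archimedean over $\QQ$, that is, whether the added constraint is superfluous. To our knowledge the question has remained open.

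\paragraph{Contributions.}
We answer the question of Powers in the negative, and we solve the problem behind it: over which subfields of $\R$ does Putinar's theorem hold for given rational constraints? The counterexample is the set
\[
x\ge0,\qquad y\ge0,\qquad xy\le1,\qquad -1\le y^2-2x^2\le1,
\]
on which every certificate of an upper bound on $x$ must involve $\sqrt2$ (Theorem~\ref{thm:counter}). The obstruction is located at infinity. We reduce its detection to a \emph{finite criterion} on the boundary strata of a resolution, which makes the question decidable for every tuple of constraints (Theorem~\ref{thm:criterion}). Our main result is a \emph{classification} (Theorem~\ref{thm:main}): the fields over which Putinar's theorem fails are given by a finite union of finite intersections of conjugacy conditions between real algebraic numbers, and every such family arises, on any prescribed compact set with rational constraints in sufficiently many variables. Several sharp statements follow. Every totally real number field can be forced into the certificates, already in the plane, whereas adjoining $\sqrt[3]2$ to $\QQ$ never restores the theorem. A counterexample needs two variables, three constraints and degree two, and each bound is attained. Descent holds for generic data.

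\paragraph{Outline.}
Section~\ref{sec:descent} relates the Archimedean property over a subfield to exact certification. Section~\ref{sec:counter} gives the counterexample, with an elementary proof. Section~\ref{sec:obstructions} adapts the valuation theory of Jacobi and Prestel to subfields and derives the finite criterion. Section~\ref{sec:fields} proves the classification and its consequences. Section~\ref{sec:examples} shows the effect on the hierarchy.

\section{The descent problem}\label{sec:descent}

\subsection{Quadratic modules over a subfield}

Let $\bx=(x_1,\dots,x_n)$, let $\bg=(g_1,\dots,g_m)$ be a tuple in $\QQ[\bx]$, put $g_0:=1$, and let $\sK(\bg)\subset\R^n$ be the set where all $g_j$ are nonnegative. Throughout, $F$ is a subfield of $\R$ with the induced ordering. For an $F$-algebra $A$, let $\Sigma^F(A)$ be the set of finite sums $\sum_ic_ia_i^2$ with $c_i\in F_{>0}$ and $a_i\in A$. By Gaussian elimination, $\Sigma^F:=\Sigma^F(F[\bx])$ consists of the polynomials which have a positive semidefinite Gram matrix with entries in $F$. For $F=\QQ$ and $F=\R$ these are the usual sums of squares. Define
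\[
\sQ^F(\bg):=\Big\{\sum_{j=0}^mg_js_j:\ s_j\in\Sigma^F\Big\},
\]
and let $\sQ^F_r(\bg)$ be the subset obtained by requiring $\deg(g_js_j)\le2r$. The module $\sQ^F(\bg)$ is \emph{Archimedean} if it contains $R-\norm{\bx}^2$ for some $R\in\QQ$. We study the set
\[
\sN(\bg):=\{F\subset\R:\ \sQ^F(\bg)\text{ is not Archimedean}\},
\]
which is closed under passing to subfields. Putinar's hypothesis is:

\textbf{(A)} $\sQ^\R(\bg)$ is Archimedean.

It implies that $\sK(\bg)$ is compact. The question of Powers is whether it implies $\sN(\bg)=\emptyset$.

\subsection{Exact certification}

The fields outside $\sN(\bg)$ are exactly those over which certification is possible. The following statement combines \cite[Section~3]{pow11} with the repair step of \cite{him26}.

\begin{proposition}\label{prop:cert}
Assume \textbf{(A)}. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\sQ^F(\bg)$ is Archimedean;
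\item there is $r_0$ such that $f+\varepsilon\in\sQ^F_{r+r_0}(\bg)$ for all $r\ge1$, $f\in F[\bx]\cap\sQ^\R_r(\bg)$ and $\varepsilon\in F_{>0}$;
\item every $f\in F[\bx]$ which is positive on $\sK(\bg)$ belongs to $\sQ^F(\bg)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). Choose $R\in\QQ_{>0}$ and $r_0$ with $1-z\in\sQ^F_{r_0+1}(\bg)$, where $z:=\norm{\bx}^2/R$. We use the partition of unity of \cite[Theorem~3.7]{him26}:
\[
1=u_0+(1-z)u_1,\qquad u_0:=\frac1{r+1}\sum_{i=0}^rz^i,\qquad u_1:=\frac1{r+1}\sum_{i=0}^{r-1}(r-i)z^i .
\]
The polynomial $u_0$ has a rational positive definite Gram matrix on the monomials of degree at most $r$. In a real certificate of $f$, replace the Gram matrices by nearby rational positive semidefinite ones. The residual $e$ has a small Gram matrix over $F$, so $e+\varepsilon u_0\in\Sigma^F$. The remaining term $\varepsilon(1-z)u_1$ lies in $\sQ^F_{r+r_0}(\bg)$.

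(b)$\Rightarrow$(c) follows from Putinar's theorem applied to $f-\varepsilon$, and (c)$\Rightarrow$(a) from the compactness of $\sK(\bg)$.
\end{proof}

The next lemma is W\"ormann's argument, see \cite{bw01}.

\begin{lemma}\label{lem:wormann}
If $-1\in\sQ^F(\bg,\norm{\bx}^2-R)$ for some $R\in\QQ_{>0}$, then $\sQ^F(\bg)$ is Archimedean.
\end{lemma}

\begin{proof}
Let $b:=R-\norm{\bx}^2$. By hypothesis $\sigma b=1+q$ with $\sigma\in\Sigma^F$ and $q\in\sQ^F(\bg)$, so $(1+q)b=\sigma b^2\in\Sigma^F$. Proposition~\ref{prop:cert}(c) for the single generator $b$ gives $M-q\in\Sigma^F+b\Sigma^F$ for some $M\in\QQ_{>0}$. Hence $(1+q)(M-q)\in\sQ^F(\bg)$. Adding $(q-M/2)^2$ yields $M+M^2/4-q\in\sQ^F(\bg)$. Finally
\[
R(1+M/2)^2-\norm{\bx}^2=(1+q)b+q\norm{\bx}^2+R(M+M^2/4-q)\in\sQ^F(\bg).\qedhere
\]
\end{proof}

\section{Failure of descent}\label{sec:counter}

\begin{theorem}[Counterexample]\label{thm:counter}
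Let $a\in\QQ_{>0}$, $p:=y^2-ax^2$ and $\bg_a:=(x,\ y,\ 1-xy,\ 1-p,\ 1+p)$.
\begin{enumerate}[label=(\roman*)]
\item If $\sqrt a\in F$, then $\sQ^F(\bg_a)$ is Archimedean. In particular \textbf{(A)} holds.
\item If $\sqrt a\notin F$, then $\sQ^F(\bg_a)$ contains neither $R-x$ nor $R-x^2-y^2$, for any $R\in F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $s:=\sqrt a$ and $Q:=\sQ^F(\bg_a)$.

(i) We use the identity
\begin{equation}\label{eq:square}
2\lambda(\lambda^2-w^2)=(\lambda+w)^2(\lambda-w)+(\lambda-w)^2(\lambda+w).
\end{equation}
It shows first that $1-p^2\in Q$. Let $u:=y+sx$ and $w:=y-sx$. Then $p=uw$ and $u^2-w^2=4sxy$, so
\[
1+4su^2-u^4=4su^2(1-xy)+(1-p^2)\in Q .
\]
Adding $(u^2-2s-\frac12)^2$ gives $\lambda^2-u^2\in Q$ for every large $\lambda\in\QQ$. Adding $(\lambda-u)^2$ gives $\lambda-u\in Q$. Since $u+w=2y$ and $u-w=2sx$ belong to $Q$, so do $\lambda\pm w$, and \eqref{eq:square} yields $\lambda^2-w^2\in Q$. Thus $2\lambda^2-u^2-w^2=2(\lambda^2-y^2-ax^2)\in Q$, and $Q$ is Archimedean.

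(ii) Let $\tau$ be the automorphism of $F(s)$ over $F$ with $\tau(s)=-s$. Say that a nonzero polynomial in $F(s)[t]$ with leading coefficient $\ell$ is \emph{admissible} if its degree is odd and $\ell>0$, or its degree is even and $\tau(\ell)>0$. Admissibility is preserved under multiplication by $F_{>0}$ and by nonzero squares. It is also preserved under addition, because the leading coefficients of two admissible polynomials of the same degree cannot cancel. The substitution $(x,y)=(t,st)$ sends $g_0,\dots,g_5$ to
\[
1,\qquad t,\qquad st,\qquad 1-st^2,\qquad 1,\qquad 1,
\]
all of which are admissible. Hence every element of $Q$ is sent to zero or to an admissible polynomial. The polynomials $R-t$ and $R-(1+a)t^2$ are neither.
\end{proof}

\begin{remark}
The first three generators are a variant of the non-Archimedean example of Jacobi and Prestel \cite{jp01}. The last two confine the behaviour at infinity to the lines $y=\pm sx$. On the first line the generator $1-xy$ excludes large points, and on the second the generators $x$ and $y$ do. A rational certificate cannot treat the two lines differently. The sign rule in (ii), with one ordering for each parity of the degree, is the classical construction of a semiordering which is not an ordering \cite{pre84}.
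\end{remark}

\section{Obstructions at infinity}\label{sec:obstructions}

\subsection{Anisotropic families}

\begin{definition}
A finite family $(a_j)$ of nonzero elements of a field $E\supset F$ is \emph{$F$-anisotropic} if a relation $\sum_{j,i}a_jc_{ji}b_{ji}^2=0$, with $c_{ji}\in F_{>0}$ and $b_{ji}\in E$, forces all $b_{ji}$ to vanish.
\end{definition}

The property passes to subfamilies. It is unchanged when the family is multiplied by a common nonzero factor, or its members by nonzero squares. It holds if the $a_j$ have the same sign in some ordering of $E$ extending that of $F$. For a family $(1)$ or $(1,a)$ the converse is true, by Artin--Schreier theory.

All valuations are Krull valuations, trivial on $F$, and $\bar E$ denotes the residue field. Given a valuation $v$ of $E$ with value group $\Gamma$, group the $a_j$ by the class of $v(a_j)$ in $\Gamma/2\Gamma$. In each group, turn the members into units by a common factor and by squares, and take residues. The resulting families in $\bar E$ are the \emph{residue families}. We call $(a_j)$ \emph{$v$-anisotropic} if they are all $F$-anisotropic. The following observation is due to Springer.

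\begin{lemma}\label{lem:springer}
If $(a_j)$ is $v$-anisotropic, the value of a sum $\sum a_jc_{ji}b_{ji}^2$ with $c_{ji}\in F_{>0}$ is the minimum of the values of its terms. In particular $(a_j)$ is $F$-anisotropic.
\end{lemma}

\begin{proof}
The terms of minimal value come from a single group. After scaling, their residues form a nontrivial sum for the corresponding residue family, and this sum is nonzero.
\end{proof}

A diagonal quadratic form with nonzero entries is \emph{weakly isotropic} if the orthogonal sum of some number of copies of it is isotropic. The local-global principle of Br\"ocker and Prestel \cite{bro74}, \cite[\S8]{pre84} implies the following. \emph{If a form over a field $E$ of characteristic zero is not weakly isotropic, then either it is definite for some ordering of $E$, or it is not weakly isotropic over the henselization of some nontrivial valuation of $E$ with formally real residue field.}

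\begin{lemma}\label{lem:bp}
Let $F\subset\R$ be a number field and let $(a_j)$ be a nonempty $F$-anisotropic family in $E$. Then either the $a_j$ have the same sign in an ordering of $E$ extending that of $F$, or $(a_j)$ is $v$-anisotropic for a nontrivial valuation $v$ of $E$.
\end{lemma}

\begin{proof}
Choose $c\in F_{>0}$ which is negative under every other real embedding of $F$. By Artin--Schreier theory, each positive element of $F$ is of the form $\sigma_0+c\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares in $F$. So a family $(a_j)$ in an extension of $F$ is $F$-anisotropic exactly when the form with entries $a_j$ and $ca_j$ is not weakly isotropic. Apply the principle to this form. In the first case $c$ is positive, so the ordering extends that of $F$. In the second case the valuation is trivial on $\QQ$, hence on $F$, and by Hensel's lemma no residue form is weakly isotropic.
\end{proof}

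\subsection{A valuative criterion}

For $\xi\in E^n$, let $\bg^*(\xi)$ be the family of the nonzero elements among $g_0(\xi),\dots,g_m(\xi)$. The next two statements are versions over $F$ of known results, see \cite[Section~2.1]{mar08} and \cite{jp01}.

\begin{lemma}\label{lem:proper}
We have $-1\notin\sQ^F(\bg)$ if and only if $\bg^*(\xi)$ is $F$-anisotropic for some field $E\supset F$ and some $\xi\in E^n$. The field $E$ can be taken finitely generated over $F$.
\end{lemma}

\begin{proof}
For sufficiency, evaluate a representation of $-1$ at $\xi$. Conversely, let $Q:=\sQ^F(\bg)$ and assume $-1\notin Q$. Then $Q\cap-Q$ is a proper ideal. Let $\mathfrak p$ be a minimal prime over it, and let $q_1,q_2\in Q$ satisfy $q_1+q_2\in\mathfrak p$. By minimality, $u^2(q_1+q_2)^k\in Q\cap-Q$ for some $u\notin\mathfrak p$ and some odd $k$. Every term $u^2q_1^iq_2^{k-i}$ lies in $Q$, because one exponent is even. Hence $u^2q_1^k\in Q\cap-Q$, and $q_1\in\mathfrak p$. So a sum of elements of $Q$ lies in $\mathfrak p$ only if each summand does. Take for $E$ the fraction field of $F[\bx]/\mathfrak p$, and for $\xi$ the class of $\bx$.
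\end{proof}

\begin{definition}
An \emph{$F$-obstruction} for $\bg$ is a triple $(E,v,\xi)$, with $\xi\in E^n$, such that $\bg^*(\xi)$ is $v$-anisotropic and $v(\xi_i)<0$ for some $i$.
\end{definition}

\begin{proposition}\label{prop:val}
If $\bg$ has an $F$-obstruction, then $F\in\sN(\bg)$. Conversely, if $\sK(\bg)$ is compact and $F\in\sN(\bg)$ is a number field, then $\bg$ has an $F$-obstruction with $E$ of finite transcendence degree.
\end{proposition}

\begin{proof}
An identity $R=\norm{\bx}^2+\sum_jg_js_j$, evaluated at $\xi$, would give $v(R)\le2v(\xi_i)<0$ by Lemma~\ref{lem:springer}. This proves the first claim.

For the converse let $\bh:=(\bg,\norm{\bx}^2-R)$, with $R\in\QQ_{>0}$ so large that $\sK(\bh)=\emptyset$. By Lemmas~\ref{lem:wormann} and~\ref{lem:proper}, $\bh^*(\xi)$ is $F$-anisotropic for some $\xi\in E^n$. Choose $E$ of minimal transcendence degree, which is finite, and apply Lemma~\ref{lem:bp}. An ordering with all $h_j(\xi)\ge0$ would give a point of $\sK(\bh)$, by Tarski's transfer principle. So $\bh^*(\xi)$ is $v$-anisotropic for a nontrivial $v$, and $\bar E$ has smaller transcendence degree than $E$. If all $v(\xi_i)$ were nonnegative, $\bh^*(\bar\xi)$ would be part of the residue family containing $h_0=1$, contradicting minimality. Hence $(E,v,\xi)$ is an $F$-obstruction for $\bg$.
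\end{proof}

\subsection{A finite criterion}\label{sec:finite}

Proposition~\ref{prop:val} involves all subvarieties and all their valuations. We replace these by finitely many strata which do not depend on $F$, except through their splitting into components. The use of smooth models to test weak isotropy goes back to Sch\"ulting \cite{sul86}.

Partition the affine space over $\QQ$ into finitely many smooth irreducible locally closed subvarieties $W$, on each of which every $g_j$ vanishes either identically or nowhere. Let $J_W\ni0$ be the set of indices of the second kind. By Hironaka's theorem \cite{hir64}, each $W$ is open and dense in a smooth projective variety $X$ over $\QQ$ such that the inclusion of $W$ extends to a morphism $\pi:X\to\mathbb P^n$, and $X\setminus W$ is a union of smooth divisors $D_i$, irreducible over $\QQ$ and crossing normally. Fix these data for every $W$. For a set $I$ of indices let $D_I:=\bigcap_{i\in I}D_i$, with $D_\emptyset:=X$.

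An \emph{$F$-stratum} is an irreducible component $Z$ of some $D_I$ over $F$. It is smooth, and it determines $I=I(Z)$. The open parts $Z^\circ:=Z\setminus\bigcup_{i\notin I}D_i$ partition $X_F$. We say that $Z$ is \emph{at infinity} if $\pi(Z)$ lies in the hyperplane at infinity. The preimage of this hyperplane is a union of some of the $D_i$. So a point of $Z^\circ$ is mapped into it exactly when $Z$ is at infinity.

For $j\in J_W$ let $e_{ij}:=\ord_{D_i}g_j$. Near any point of $Z^\circ$ we can write
\begin{equation}\label{eq:local}
g_j=u_j\prod_{i\in I(Z)}t_i^{e_{ij}},\qquad j\in J_W,
\end{equation}
where the $t_i$ are local equations of the $D_i$ and the $u_j$ are units. Group the indices $j\in J_W$ according to the vector $(e_{ij}\bmod2)_{i\in I(Z)}$. A \emph{node} is a pair $(Z,J)$, where $J$ is one of these groups. Changing the $t_i$ multiplies $(u_j)_{j\in J}$ by a common factor and by squares, which affects nothing below. If $Z'\subset Z$ is another $F$-stratum, then $J$ is a union of groups $J'$ for $Z'$. We call these $(Z',J')$ the \emph{nodes of $Z'$ below $J$}, and we write $u_j'$ for the units at $Z'$.

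\begin{definition}\label{def:obstructed}
A node $(Z,J)$ is \emph{definite} if the $u_j$, $j\in J$, have the same sign at some point of $Z^\circ(\R)$. It is \emph{obstructed} if it is definite, or if there is an $F$-stratum $Z'\subsetneq Z$ all of whose nodes below $J$ are obstructed.
\end{definition}

This is a recursion on the dimension of $Z$. It shows that the stratum of an obstructed node has a real point.

\begin{lemma}\label{lem:spec}
Let $(Z,J)$ be a node.
\begin{enumerate}[label=(\roman*)]
\item For every $F$-stratum $Z'\subset Z$, the field $F(Z)$ has a valuation with center $Z'$ and residue field $F(Z')$ for which the residue families of $(u_j)_{j\in J}$ are the families $(u'_j)_{j\in J'}$ of the nodes of $Z'$ below $J$.
\item Let $\xi\in Z^\circ(E)$, and let $(u_j(\xi))_{j\in J}$ be $v$-anisotropic. Then $\xi$ specializes to a point $\bar\xi\in Z'^\circ(\bar E)$ with $Z'\subset Z$, and $(u'_j(\bar\xi))_{j\in J'}$ is $F$-anisotropic for every node $(Z',J')$ below $J$.
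\end{enumerate}
\end{lemma}

\begin{proof}
Near a point of $Z'^\circ$ we may take
\begin{equation}\label{eq:uu}
u_j=u_j'\prod_{i\in I(Z')\setminus I(Z)}t_i^{e_{ij}} .
\end{equation}
(i) The $t_i$ in \eqref{eq:uu} form a regular system of parameters of the local ring of $Z$ at the generic point of $Z'$. Compose the successive $t_i$-adic valuations. The result has residue field $F(Z')$, and the $v(t_i)$ are a basis of its value group. The claim follows from \eqref{eq:uu}.

(ii) The specialization exists because $Z$ is projective. In \eqref{eq:uu} the $u'_j(\xi)$ are units for $v$, and the $t_i(\xi)$ are nonzero because $\xi\in Z^\circ$. For $j\in J'$, the $u_j(\xi)$ and the $u'_j(\xi)$ therefore differ by a common factor and by squares. So $(u'_j(\bar\xi))_{j\in J'}$ is, up to the same operations, part of one residue family.
\end{proof}

\begin{lemma}\label{lem:node}
Let $(Z,J)$ be a node.
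\begin{enumerate}[label=(\roman*)]
\item If it is obstructed, then $(u_j)_{j\in J}$ is $F$-anisotropic in $F(Z)$.
\item If $F$ is a number field and $(u_j(\xi))_{j\in J}$ is $F$-anisotropic for some $\xi\in Z^\circ(E)$, with $E$ of finite transcendence degree, then it is obstructed.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that the node is definite at a real point. Since $Z$ is smooth, every neighborhood of this point in $Z(\R)$ is Zariski dense in $Z$. Given a relation with some nonzero $b_{ji}\in F(Z)$, evaluate it at a nearby real point where these functions are defined and nonzero. All nonzero terms have the same sign, which is absurd. For a node which is not definite, use induction on $\dim Z$ with Lemma~\ref{lem:spec}(i) and Lemma~\ref{lem:springer}.

(ii) We use induction on the transcendence degree of $E$, for all nodes at once, and apply Lemma~\ref{lem:bp}. In the case of an ordering, Tarski's transfer principle gives a point of $Z^\circ(\R)$ at which the node is definite. In the case of a nontrivial valuation, $\bar E$ has smaller transcendence degree. By Lemma~\ref{lem:spec}(ii) and the induction hypothesis, all nodes below $J$ of some $Z'\subset Z$ are obstructed. If $Z'=Z$ this is the claim. Otherwise Definition~\ref{def:obstructed} applies.
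\end{proof}

\begin{theorem}[Finite criterion]\label{thm:criterion}
Assume that $\sK(\bg)$ is compact, and let $F$ be any subfield of $\R$. Then $\sQ^F(\bg)$ is not Archimedean if and only if there is an $F$-stratum at infinity all of whose nodes are obstructed.
\end{theorem}

\begin{proof}
A component $Z$ of $X_F$ has the single node $(Z,J_W)$, with $u_j=g_j$. Suppose that $Z'\subset Z$ is at infinity and that all its nodes are obstructed. By Lemma~\ref{lem:node}(i), the family $(g_j)_{j\in J_W}$ in $F(Z)$ is $v$-anisotropic for the valuation of Lemma~\ref{lem:spec}(i). The center of $v$ is at infinity, so $v(x_i)<0$ for some $i$. This is an $F$-obstruction, and $F\in\sN(\bg)$.

Conversely, let $F\in\sN(\bg)$, and suppose first that $F$ is a number field. Take an $F$-obstruction $(E,v,\xi)$ from Proposition~\ref{prop:val}. The point $\xi$ belongs to $W(E)$ for some $W$, and $\bg^*(\xi)=(g_j(\xi))_{j\in J_W}$. It specializes to a point of a stratum $Z'$, which is at infinity because some $v(\xi_i)$ is negative. By Lemmas~\ref{lem:spec}(ii) and~\ref{lem:node}(ii), all nodes of $Z'$ are obstructed.

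For general $F$, let $N\subset\mathbb C$ be a finite Galois extension of $\QQ$ over which all geometric components of all $D_I$ are defined, and let $F_0:=F\cap N$. Then $F_0\in\sN(\bg)$, so the criterion holds over $F_0$. Since $\Gal(NF/F)\cong\Gal(N/F_0)$, the $F$-strata are the base changes of the $F_0$-strata, with the same inclusions and the same real points. So the criterion holds over $F$.
\end{proof}

\section{Fields of definition}\label{sec:fields}

\subsection{The classification}

For real algebraic numbers $\alpha,\beta$, let
\[
\sC(\alpha,\beta):=\{F\subset\R:\ \alpha\text{ and }\beta\text{ have the same minimal polynomial over }F\}.
\]
If $N$ is a finite Galois extension of $\QQ$ containing $\alpha$ and $\beta$, then $F\in\sC(\alpha,\beta)$ if and only if $F\cap N\in\sC(\alpha,\beta)$.

\begin{theorem}[Classification]\label{thm:main}
For a set $\sN$ of subfields of $\R$, the following are equivalent:
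\begin{enumerate}[label=(\alph*)]
\item $\sN=\sN(\bg)$ for some rational tuple $\bg$ satisfying \textbf{(A)};
\item there are integers $q\ge0$ and $s_k\ge1$, and real algebraic numbers $\alpha_{kl}\neq\beta_{kl}$, such that
\begin{equation}\label{eq:class}
\sN=\bigcup_{k=1}^q\ \bigcap_{l=1}^{s_k}\sC(\alpha_{kl},\beta_{kl});
\end{equation}
\item for every sufficiently large $n$ and every tuple $\bff$ in $\QQ[x_1,\dots,x_n]$ with $\sK(\bff)$ compact, there is a rational tuple $\bg$ satisfying \textbf{(A)} with $\sK(\bg)=\sK(\bff)$ and $\sN(\bg)=\sN$.
\end{enumerate}
Moreover, there is an algorithm which, given $\bg$, decides \textbf{(A)} and, if it holds, returns a representation \eqref{eq:class} of $\sN(\bg)$. In particular, it is decidable whether $\sQ^\QQ(\bg)$ is Archimedean.
\end{theorem}

The implication (c)$\Rightarrow$(a) is trivial, and (b)$\Rightarrow$(c) is proved in Section~\ref{sec:realize}.

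\begin{proof}[Proof of (a)$\Rightarrow$(b) and of the last claims]
Call an $\R$-stratum $Y$ \emph{real} if it has a real point, and let $[Y]_F$ be the $F$-stratum of which it is a component after base change. The regular functions on $D_I$ form a finite product of number fields, which is generated over $\QQ$ by one element $\theta$. On a real stratum $Y\subset D_I$ with $I(Y)=I$, this function is a real algebraic constant $\theta(Y)$. The components of $D_I$ over $F$ correspond to the irreducible factors over $F$ of the minimal polynomial of $\theta$. So, for two real components $Y,Y_1$ of the same $D_I$,
\[
[Y]_F=[Y_1]_F\iff F\in\sC(\theta(Y),\theta(Y_1)).
\]
Let $\sN(Y,J)$ be the set of fields $F$ for which $([Y]_F,J)$ is obstructed. Every $F$-stratum with a real point is of the form $[Y]_F$. If $[Y']_F\subset[Y]_F$, then $Y'$ lies in a real stratum $Y_1$ with $[Y_1]_F=[Y]_F$. Hence Definition~\ref{def:obstructed} reads
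\[
\sN(Y,J)=\bigcup_{Y_1}\Big(\sC(\theta(Y),\theta(Y_1))\cap\sN_0(Y_1,J)\Big),
\]
where $Y_1$ ranges over the real components of $D_{I(Y)}$. Here $\sN_0(Y_1,J)$ is the set of all fields if $(Y_1,J)$ is definite, and otherwise
\[
\sN_0(Y_1,J):=\bigcup_{Y'\subsetneq Y_1\text{ real}}\ \bigcap_{J'\subset J}\sN(Y',J'),
\]
the intersection being over the nodes of $Y'$ below $J$. By Theorem~\ref{thm:criterion}, $\sN(\bg)$ is the union of the sets $\bigcap_J\sN(Y,J)$ over the real strata $Y$ at infinity. Induction on the dimension and distributivity express it as a finite union of finite intersections of sets $\sC(\alpha,\beta)$. The sets $\sC(\alpha,\alpha)$ contain all fields and can be deleted. Each intersection keeps at least one term, because $\R\notin\sN(\bg)$.

All steps are effective. The partition into the varieties $W$ and the components of the $D_I$ can be computed, and resolution is algorithmic in characteristic zero \cite{bm97}. Compactness of $\sK(\bg)$ and definiteness of a node are decided by quantifier elimination. For compact $\sK(\bg)$, hypothesis \textbf{(A)} is decided by the criterion with $F=\R$.
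\end{proof}

\subsection{Three generators}

Let $A$ and $B$ be disjoint finite sets of real algebraic numbers, and let $P\in\QQ[y]$ be a nonconstant squarefree polynomial vanishing on $A\cup B$. By interpolation and rational approximation there are $a,b\in\QQ[y]$, coprime to $P$ and of smaller degree, such that, among the real roots of $P$, $a$ is positive exactly on $A$ and $b$ is positive exactly on $B$. For $n\ge2$ write $\bx=(x,y,\bz)$. For $c\in\QQ_{>0}$ put
\begin{equation}\label{eq:gadget}
h_1:=c+x^2a(y)-(1+x^2)^2\big(P(y)^2+\norm{\bz}^2\big),\qquad h_2:=c+x,\qquad h_3:=c+x\,b(y).
\end{equation}
Call an obstruction \emph{polynomial} if it has the form $(E_0(t),-\deg,\xi)$ with $\xi\in E_0[t]^n$ and $\xi_1=t$. Its residue families are the leading coefficients of the members of even degree, and those of the members of odd degree.

\begin{proposition}\label{prop:gadget}
The tuple $\bh=(h_1,h_2,h_3)$ satisfies \textbf{(A)}, and $\sN(\bh)=\bigcup_{\alpha\in A,\,\beta\in B}\sC(\alpha,\beta)$. Every $F\in\sN(\bh)$ admits a polynomial obstruction.
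\end{proposition}

\begin{proof}
Let $F\in\sC(\alpha,\beta)$, $E_0:=F(\alpha)$ and $\xi:=(t,\alpha,\mathbf 0)$. The residue families are $(1,a(\alpha))$ and $(1,b(\alpha))$. The first is positive under the inclusion $E_0\subset\R$, and the second under the $F$-embedding $\alpha\mapsto\beta$. This is a polynomial obstruction.

Next we show that $\sK(\bh)$ is compact. On this set $(1+x^2)(P(y)^2+\norm{\bz}^2)\le c+|a(y)|$, so $y$ and $\bz$ are bounded. An unbounded sequence would therefore have a subsequence with $x\to+\infty$, by $h_2\ge0$, and with $y$ tending to a real root $\eta$ of $P$. Then $h_1\ge0$ gives $\eta\in A$ and $h_3\ge0$ gives $\eta\in B$, which is impossible.

Now let $F\in\sN(\bh)$. Intersecting $F$ with the splitting field of $P$, we may assume that $F$ is a number field. Let $(E,v,(x,y,\bz))$ be an $F$-obstruction, and let $\mu:=\max(0,-v(x))$. Apply Lemma~\ref{lem:springer} to $1+x^2$ and to the left side of
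\begin{equation}\label{eq:h1}
h_1+(1+x^2)^2P(y)^2+\sum_i(1+x^2)^2z_i^2=c+x^2a(y).
\end{equation}
This gives $v(1+x^2)=-2\mu$, and shows that $2v(P(y))$ and all $2v(z_i)$ are at least $2\mu+\min(0,v(a(y)))$. Since $\deg a<\deg P$, it follows that $v(y)\ge0$. Hence $v(P(y))\ge\mu$ and $v(z_i)\ge\mu$. Some coordinate has negative value, so $v(x)<0$, $\mu>0$ and $P(\bar y)=0$.

Divide \eqref{eq:h1} by $x^2$ and take residues. Then $a(\bar y)$ is the residue of $h_1/x^2$ plus a sum of squares. The residue of $h_1/x^2$ is zero or forms an $F$-anisotropic family with $1$. So it is nonnegative in some ordering of $\bar E$ extending that of $F$, and in this ordering $a(\bar y)>0$. The corresponding real $F$-embedding of $F(\bar y)$ sends $\bar y$ to an element $\alpha\in A$. Likewise $h_2/x$ and $h_3/x$ have residues $1$ and $b(\bar y)$, so some real $F$-embedding sends $\bar y$ to an element $\beta\in B$. Thus $F\in\sC(\alpha,\beta)$. Since $A\cap B=\emptyset$, this excludes $F=\R$, and \textbf{(A)} holds.
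\end{proof}

A polynomial obstruction survives when the set is cut down to a prescribed one.

\begin{lemma}\label{lem:prescribe}
Let $\bh$ satisfy \textbf{(A)}, and assume that every $F\in\sN(\bh)$ admits a polynomial obstruction. Let $\bff$ be a rational tuple with $\sK(\bff)\subset\sK(\bh)$. For small $\varepsilon\in\QQ_{>0}$, the tuple $\bg$ formed by $\bh$ and the polynomials $f_l(1+\varepsilon x_1^2f_l)$ satisfies $\sK(\bg)=\sK(\bff)$ and $\sN(\bg)=\sN(\bh)$.
\end{lemma}

\begin{proof}
For small $\varepsilon$ the factors $1+\varepsilon x_1^2f_l$ are positive on the compact set $\sK(\bh)$, so $\sK(\bg)=\sK(\bff)$. Clearly $\sN(\bg)\subset\sN(\bh)$. At the point $\xi$ of a polynomial obstruction, each new generator is zero, or has even degree and a leading coefficient equal to $\varepsilon$ times a square. Adding such elements to an $F$-anisotropic family which contains $1$ keeps it $F$-anisotropic.
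\end{proof}

\subsection{Realization}\label{sec:realize}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Rightarrow$(c)]
We first construct a rational tuple $\bH$ such that
\begin{equation}\label{eq:H}
-1\notin\sQ^F(\bH)\iff F\in\sN .
\end{equation}

\emph{Intersections.} Let $\sN=\bigcap_{l=1}^s\sC(\alpha_l,\beta_l)$. Let $\bh^{(l)}$ be the tuple \eqref{eq:gadget} in the two variables $x,y$, with $A=\{\alpha_l\}$ and $B=\{\beta_l\}$. Choose $R_l\in\QQ$ with $x<R_l$ on $\sK(\bh^{(l)})$, and put $\rho^{(l)}:=(1,\bh^{(l)},x-R_l)$. With new variables $t_1,\dots,t_s$, let $\bH$ consist of the polynomials $t_l-1$ and $t_l\rho^{(l)}_j$, for all $l$ and $j$.

Suppose that $F\notin\sC(\alpha_l,\beta_l)$ for some $l$. By Propositions~\ref{prop:gadget} and~\ref{prop:cert}, $R_l-x-\varepsilon\in\sQ^F(\bh^{(l)})$ for some $\varepsilon\in\QQ_{>0}$. So $-1=\sum_j\rho^{(l)}_js_j$ with $s_j\in\Sigma^F$. Multiplying by $t_l$ and adding $t_l-1$ gives $-1\in\sQ^F(\bH)$.

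Suppose that $F\in\sN$. The minimal polynomial of $\alpha_l$ over $F$, in the variable $y$, defines a valuation of $F(x,y)$ with residue field $F(\alpha_l)(x)$, for which the members of $\rho^{(l)}$ are units. For the valuation $-\deg_x$ of this residue field, their residue families are $(1,a(\alpha_l))$ and $(1,b(\alpha_l),1)$. These are $F$-anisotropic, as in Proposition~\ref{prop:gadget}. Two applications of Lemma~\ref{lem:springer} show that $\rho^{(l)}$ is $F$-anisotropic in $F(x,y)$. Now give $F(x,y)(t_1,\dots,t_s)$ the valuation defined by the lexicographic degree in the $t_l$. The residue families of $(1,\bH)$ are $(1)$ and the $(1,\rho^{(l)})$. So $(1,\bH)$ is $F$-anisotropic, and $-1\notin\sQ^F(\bH)$.

\emph{Unions.} Let $\bH^{(1)},\dots,\bH^{(q)}$ be the tuples for the $q$ intersections in \eqref{eq:class}. Let $\zeta$ be a new variable, and let $\delta_k(\zeta)$ be the Lagrange polynomials of the points $1,\dots,q$. Let $\bH$ consist of $\pm\prod_k(\zeta-k)$ and all $\delta_k(\zeta)H^{(k)}_j$. A family containing two opposite elements is not $F$-anisotropic. So $\bH^*(\xi)$ is $F$-anisotropic exactly when $\zeta$ takes some value $k$ at $\xi$ and $\bH^{(k)*}(\xi)$ is $F$-anisotropic. Lemma~\ref{lem:proper} gives \eqref{eq:H}.

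\emph{Passing to a compact set.} Let $n$ exceed the number of variables of $\bH$, and view $\bH$ as a tuple in $x_2,\dots,x_n$. Let $N$ be a finite Galois extension of $\QQ$ containing all $\alpha_{kl}$ and $\beta_{kl}$. For each of the finitely many fields $F_0\subset N\cap\R$ outside $\sN$, fix an identity $-1=s_0+\sum_{j\ge1}s_jH_j$ over $F_0$. Choose $d\ge1$ such that all these $s_j$ have degree at most $2d-2$. Put
\[
\nu:=1+\norm{\bx}^2,\qquad h_j:=c+\nu^dH_j\quad(j\ge1),
\]
with $c\in\QQ_{>0}$ so large that all $h_j$ are positive on $\sK(\bff)$.

If $F\notin\sN$, then $F_0:=F\cap N\notin\sN$, and
\[
c\sum_{j\ge1}s_j-\nu^d=\nu^ds_0+\sum_{j\ge1}s_jh_j\in\sQ^F(\bh).
\]
The polynomial $\nu^{d-1}$ has a positive definite Gram matrix on the monomials of degree at most $d-1$. So $M\nu^{d-1}-c\sum_{j\ge1}s_j\in\Sigma^F$ for large $M\in\QQ$, and $\nu^{d-1}(M-\nu)\in\sQ^F(\bh)$. Adding $\nu^{d-1}(\norm{\bx}^2-M)$ and the sum of squares $\nu^{d-1}-1$ gives $-1$. By Lemma~\ref{lem:wormann}, $\sQ^F(\bh)$ is Archimedean. This applies in particular to $F=\R$.

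If $F\in\sN$, Lemma~\ref{lem:proper} gives $\xi'\in E_0^{n-1}$ such that $\bH^*(\xi')$ is $F$-anisotropic. At $\xi:=(t,\xi')$, each $h_j$ is either the constant $c$, or has degree $2d$ and leading coefficient $H_j(\xi')$. This is a polynomial obstruction. Hence $\sN(\bh)=\sN$, and Lemma~\ref{lem:prescribe} completes the proof.
\end{proof}

\subsection{When descent holds and when it fails}

\begin{corollary}[Forcing a field]\label{cor:force}
Let $L$ be a totally real number field, let $n\ge2$, and let $\bff$ be a tuple in $\QQ[\bx]$ with $\sK(\bff)$ compact. There is a rational tuple $\bg$, with three more members than $\bff$, such that $\sK(\bg)=\sK(\bff)$ and $\sQ^F(\bg)$ is Archimedean if and only if $L\subset F$. On a neighborhood of $\sK(\bff)$, the three additional generators are positive and the others are the $f_l$ multiplied by positive polynomials.
\end{corollary}

\begin{proof}
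Write $L=\QQ(\theta)$. In \eqref{eq:gadget} take $A=\{\theta\}$, let $B$ consist of the other conjugates of $\theta$, and take $c$ so large that the $h_j$ are positive on $\sK(\bff)$. Then $F\notin\sN(\bh)$ exactly when $\theta$ has no other conjugate over $F$, that is, when $\theta\in F$. Apply Lemma~\ref{lem:prescribe}.
\end{proof}

\begin{corollary}[Real embeddings]\label{cor:embed}
For a number field $L\subset\R$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $L$ has exactly one real embedding;
\item for every rational $\bg$, if $\sQ^L(\bg)$ is Archimedean then so is $\sQ^\QQ(\bg)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $L=\QQ(\theta)$. If $\theta$ has a real conjugate $\theta'\neq\theta$, Proposition~\ref{prop:gadget} with $A=\{\theta\}$ and $B=\{\theta'\}$ contradicts (b).

Assume (a). By \eqref{eq:class}, it suffices to show that $\QQ\in\sC(\alpha,\beta)$ implies $L\in\sC(\alpha,\beta)$. Let $\tau:\QQ(\alpha)\to\QQ(\beta)$ be the isomorphism with $\tau(\alpha)=\beta$. The minimal polynomial of $\theta$ over $\QQ(\alpha)$ has exactly one real root, so its degree is odd. Its image under $\tau$ then has a real root. This root is conjugate to $\theta$ over $\QQ$, so it equals $\theta$. Hence $\tau$ extends to an isomorphism $L(\alpha)\to L(\beta)$ which fixes $L$.
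\end{proof}

\begin{remark}
For plain sums of squares the situation is the reverse: they descend from $\QQ(\sqrt2)$ \cite{hil09} but not from $\QQ(\sqrt[3]2)$ \cite{lap23}. There is no conflict with Theorem~\ref{thm:counter}, whose certificate uses the weight $\sqrt2$. This weight is positive, but it is not a sum of squares in $\QQ(\sqrt2)$.
\end{remark}

Let $\tilde g_j$ denote the top-degree form of $g_j$. Over $\R$, conditions (ii) and (iv) below are sufficient conditions of Jacobi and Prestel \cite{jp01} for a module with compact $\sK(\bg)$ to be Archimedean.

\begin{corollary}[Descent]\label{cor:descent}
Assume \textbf{(A)}. Then $\sQ^\QQ(\bg)$ is Archimedean in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $n=1$;
\item $m\le2$;
\item all $g_j$ have degree at most one;
\item the forms $\tilde g_j$ of even degree, or those of odd degree, are not simultaneously nonnegative at any point of $\R^n\setminus\{\mathbf 0\}$.
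\end{enumerate}
\end{corollary}

\begin{proof}
(i) The only stratum at infinity is the rational point $\infty\in\mathbb P^1$, so the criterion of Theorem~\ref{thm:criterion} does not depend on $F$.

(ii) Otherwise, let $Z$ be a $\QQ$-stratum at infinity, of minimal dimension, all of whose nodes are obstructed. There are at most three indices, so at most one node $(Z,J)$ has $|J|\ge2$. A node with one index is definite as soon as its stratum has a real point, since real points are then Zariski dense. So if $(Z,J)$ were obstructed through some $Z'\subsetneq Z$, all nodes of $Z'$ would be obstructed, contradicting minimality. Hence all nodes of $Z$ are definite at a common real point $p$. The groups not containing $0$ correspond to at most two distinct nonzero vectors of $(\ZZ/2)^{I(Z)}$, and these are linearly independent. By \eqref{eq:local}, the signs of the local coordinates $t_i$ can be chosen so that all $g_j$, $j\in J_W$, are positive. Thus $\sK(\bg)$ contains points of $W(\R)$ arbitrarily close to $p$, and it is unbounded. This contradicts \textbf{(A)}.

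(iii) By Farkas' lemma over $\QQ$, $\lambda\pm x_i\in\sQ^\QQ(\bg)$ for large $\lambda\in\QQ$. Apply \eqref{eq:square}.

(iv) Fix the parity in question. For a $\QQ$-stratum $Z$ at infinity, let $S(Z)$ be the set of $j\ge0$ such that $\deg g_j$ has this parity and $\tilde g_j$ does not vanish identically on $\pi(Z)$. Near a point where $\tilde g_j$ and the homogeneous coordinate $x_i$ are nonzero, $g_j$ is $x_i^{\deg g_j}$ times a unit. So $S(Z)$ is contained in one group. Also $S(Z')\subset S(Z)$ for $Z'\subset Z$. If all nodes of $Z$ were obstructed, the recursion in Definition~\ref{def:obstructed} would lead to a node $(Z',J')$ with $S(Z')\subset J'$ which is definite at a real point $p$. Let $\omega\in\R^n\setminus\{\mathbf 0\}$ represent $\pi(p)$. The nonzero $\tilde g_j(\omega)$ of the given parity then have the same sign. In the even case this sign is positive, since $\tilde g_0=1$. In the odd case we can make it positive by replacing $\omega$ with $-\omega$. This contradicts the hypothesis.
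\end{proof}

The bounds in (i)--(iii) are sharp. Proposition~\ref{prop:gadget} gives counterexamples with $n=2$ and $m=3$, and Theorem~\ref{thm:counter} gives one with $n=2$ and quadratic generators.

\begin{remark}[Generic data]
Fix $n$ and the degrees of the $g_j$. Let $U$ be the open semialgebraic set of real tuples whose even top-degree forms are all positive at some nonzero point, and whose odd ones are all positive at some nonzero point. On $U$ hypothesis \textbf{(A)} fails, because the top-degree terms of a certificate cannot cancel. A tuple which violates (iv) lies in the closure of $U$, as one sees by adding small powers of linear forms. All counterexamples to descent therefore lie on the boundary of $U$, which is contained in an algebraic hypersurface.
\end{remark}

\section{Examples}\label{sec:examples}

For $f\in\QQ[\bx]$, the best lower bound on $f$ that can be certified over $F$, at any order, is
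\[
v^F(f):=\sup\{v\in F:\ f-v\in\sQ^F(\bg)\}.
\]
Under \textbf{(A)}, $v^\R(f)$ is the minimum of $f$ on $\sK(\bg)$. In the first two examples $p:=y^2-2x^2$.

\begin{example}[Finite convergence without any rational bound]
Take $\bg_2$ from Theorem~\ref{thm:counter} and $f=-x$. The feasible set has nonempty interior. At a feasible point with $x>0$ we have $2x^2\le1+y^2\le1+x^{-2}$, so $x\le1$, with equality only at $(1,1)$. The active constraints there are $1-xy$ and $1+p$. Their gradients $(-1,-1)$ and $(-4,2)$ are independent, and the Lagrange multipliers are $\frac13$ and $\frac16$. The second-order condition is void, since the common tangent space is zero. By Nie's theorem \cite{nie14}, these conditions and \textbf{(A)} imply that the real hierarchy reaches the value $-1$ at a finite order. The data, the optimizer, the optimal value and the multipliers are all rational. Nevertheless $v^\QQ(f)=-\infty$, by Theorem~\ref{thm:counter}(ii). No rounding of the solver output, at any precision and any order, can produce a rational certificate in these generators.
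\end{example}

\begin{example}[A wrong finite limit]
Let $\bg:=(x,\ 3y-4,\ 1-xy,\ p(1-p))$ and $f:=p$. Since $p=p^2+p(1-p)$ and $1-p=(1-p)^2+p(1-p)$, the module $\sQ^\QQ(\bg)$ contains $p$ and all members of $\bg_2$. So \textbf{(A)} holds and $v^\QQ(f)\ge0$. On $\sK(\bg)$ we have $p\ge y^2-2y^{-2}\ge\frac{47}{72}$, with equality at $(\frac34,\frac43)$. The substitution $(x,y)=(t,\sqrt2\,t)$ sends each generator to zero or to an admissible polynomial, in the sense of the proof of Theorem~\ref{thm:counter}. It sends $f-v$ to the constant $-v$, so a rational certificate forces $v\le0$. Therefore
\[
v^\QQ(f)=0<\tfrac{47}{72}=v^\R(f).
\]
\end{example}

\begin{example}[Fields of exponential degree]
Let $a_1,\dots,a_k$ be distinct primes, and let $\bg$ be the union of the tuples $\bg_{a_i}$ in separate variables $(x_i,y_i)$. This gives $5k$ quadratic constraints in $n=2k$ variables. The proof of Theorem~\ref{thm:counter}(i) provides a real certificate of order three for $R-\sum_ix_i$ when $R$ is large. Suppose that such a polynomial has a certificate over $F$, of any order. Setting all pairs of variables but one to zero gives $R-x_i\in\sQ^F(\bg_{a_i})$, so $\sqrt{a_i}\in F$ for every $i$. The Gram matrices of every certificate thus generate a field of degree at least $2^{n/2}$.
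\end{example}

In all these examples, rational certificates reappear when a ball constraint or the products of the constraints are added \cite{pow11}. Theorem~\ref{thm:main} shows that such an enlargement cannot be avoided in general, and it decides for each tuple of constraints whether one is needed.

\begin{thebibliography}{99}\small

\bibitem{bw01} R.~Berr, T.~W\"ormann. Positive polynomials on compact sets. \emph{Manuscripta Math.} 104:135--143, 2001.

\bibitem{bm97} E.~Bierstone, P.~D. Milman. Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. \emph{Invent. Math.} 128:207--302, 1997.

\bibitem{bro74} L.~Br\"ocker. Zur Theorie der quadratischen Formen \"uber formal reellen K\"orpern. \emph{Math. Ann.} 210:233--256, 1974.

\bibitem{can05} M.~E. Canto Cabral. \emph{Archimedean quadratic modules: a decision procedure in dimension two}. PhD thesis, Universit\"at Konstanz, 2005.

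\bibitem{him26} D.~Henrion, A.~Ibrahim, V.~Magron. Exact certification for conic optimization over quadratic modules: partitions of unity and recession directions. arXiv:2611.06315, 2026.

\bibitem{hil09} C.~J. Hillar. Sums of squares over totally real fields are rational sums of squares. \emph{Proc. Amer. Math. Soc.} 137:921--930, 2009.

\bibitem{hir64} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.} 79:109--326, 1964.

\bibitem{jp01} T.~Jacobi, A.~Prestel. Distinguished representations of strictly positive polynomials. \emph{J. Reine Angew. Math.} 532:223--235, 2001.

\bibitem{lap23} S.~Laplagne. Sum of squares decomposition of positive polynomials with rational coefficients. arXiv:2312.16801.

\bibitem{las01} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11:796--817, 2001.

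\bibitem{ms21} V.~Magron, M.~Safey El Din. On exact Reznick, Hilbert-Artin and Putinar's representations. \emph{J. Symbolic Comput.} 107:221--250, 2021.

\bibitem{mar08} M.~Marshall. \emph{Positive polynomials and sums of squares}. Amer. Math. Soc., 2008.

\bibitem{nie14} J.~Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Math. Program.} 146:97--121, 2014.

\bibitem{pp08} H.~Peyrl, P.~A. Parrilo. Computing sum of squares decompositions with rational coefficients. \emph{Theoret. Comput. Sci.} 409:269--281, 2008.

\bibitem{pow11} V.~Powers. Rational certificates of positivity on compact semialgebraic sets. \emph{Pacific J. Math.} 251:385--391, 2011. arXiv:0911.1331.

\bibitem{pre84} A.~Prestel. \emph{Lectures on formally real fields}. Lecture Notes in Math. 1093, Springer, 1984.

\bibitem{put93} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42:969--984, 1993.

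\bibitem{sch16} C.~Scheiderer. Sums of squares of polynomials with rational coefficients. \emph{J. Eur. Math. Soc.} 18:1495--1513, 2016.

\bibitem{sul86} H.-W. Sch\"ulting. Prime divisors on real varieties and valuation theory. \emph{J. Algebra} 98:499--514, 1986.

\bibitem{wag09} S.~Wagner. \emph{Archimedean quadratic modules: a decision problem for real multivariate polynomials}. PhD thesis, Universit\"at Konstanz, 2009.

\end{thebibliography}

\end{document}
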